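\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\J}{\mathcal{J}}
\begin{document}

\title[A large dam with water costs and heavy tails]{Uniqueness and non-uniqueness of the optimal control of a large dam with water costs and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of capacity $L$ receives compound Poisson input. In the normal state, the intervals between releases are distributed as an adjustable multiple of a random variable $S$. The multiple is chosen to minimize
$$J=j_1\Lambda p_1+j_2\Lambda p_2+\sum_{i=1}^Lc_iq_i,$$
where $p_1,p_2$ are the damage probabilities, $q_i$ are the level probabilities, and the water costs $c_i$ are bounded and non-increasing. Abramov's theorem states that, for $\Lambda=L$ and light tails, the limit problem as $L\to\infty$ has a unique solution. We treat an inflow per release that is attracted to a stable law of any index $\alpha\in(1,2]$, with $\Lambda$ on the scale at which damage and water costs are comparable. The limit problem has a unique solution for every convex non-increasing cost profile. It has a unique solution for every non-increasing profile if and only if $\alpha=2$. For convex costs we also prove that $J$ itself has a unique minimizer for all large $L$, provided that the means are finite, $\Lambda$ is at least of an explicit order, and $\E\min(S^2,L^2)=o(\Lambda)$. For $\Lambda=L$, this holds for all bounded non-increasing costs under finite means alone.
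\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Consider a dam whose lower level is $0$ and whose upper level is a large integer $L$. Water arrives at the instants of a Poisson process of rate $\lambda$, in independent batches distributed as a positive integer $\varsigma$ with mean $m<\infty$. It leaves one unit at a time, and the output stops while the dam is empty.

In queueing terms, a service that starts at one of the levels $1,\dots,L$ has distribution $B_1$. A service that starts above $L$ has a given distribution $B_2$, with $\rho_2=\lambda m\int_0^\infty x\,dB_2(x)\in(0,1)$. We take $B_1$ to be the distribution of $\rho S/(\lambda m)$, where $S>0$ is a fixed random variable with $\E S=1$. The control is the load $\rho\in(0,\infty)$, and the objective function is
\begin{equation}\label{J}
J=J_L(\rho)=j_1\Lambda p_1+j_2\Lambda p_2+\sum_{i=1}^Lc_iq_i .
\end{equation}
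Here $p_1$ and $q_i$ are the stationary probabilities of the levels $0$ and $i$, and $p_2$ is the stationary probability that a $B_2$-service is in progress. The constants $j_1,j_2$ are positive, and $\Lambda=\Lambda_L\to\infty$ is the scale of the damage costs. Put
$$j_*=\frac{j_2\rho_2}{1-\rho_2}.$$
The water costs may depend on $L$. Throughout, $M\ge c_1\ge\dots\ge c_L\ge0$ for a fixed $M$. The costs are called \emph{convex} if $c_i-c_{i+1}$ is non-increasing in $1\le i<L$.

Abramov \cite{A1} introduced this problem for $\varsigma\equiv1$ and $\Lambda=L$, without water costs. These costs were added in \cite{A2}. The main result there, Theorem 3.3, states that the asymptotically optimal load is $1+C/L+o(1/L)$ for a unique $C$, which may be zero, positive or negative. It assumes bounded third moments of $B_1$ and, for negative $C$, an exponential moment. The strongest version known to us is \cite[Theorem 3.7]{A3}. It allows batches, but it also assumes third moments and concerns the limit parameter $C$. (In \cite{A3} the first service of a busy period always has distribution $B_1$. For $\varsigma\equiv1$ the two models coincide.)

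Let $\xi$ be the number of units that arrive during a $B_1$-service at load $\rho=1$. Two scales are associated with it:
\begin{equation}\label{scales}
w_L=\max_{1\le n\le L}\frac{n}{\E\min(\xi^2,n^2)},\qquad
s_L=\frac1{L\,\E(1-1/L)^\xi-L+1}.
\end{equation}
For $0<\beta\le1$, we say that \emph{condition $(H_\beta)$} holds if $s_L$ is regularly varying with index $\beta$. This is the analytic form of the statement that $\xi$ is attracted to a stable law of index $\alpha=1+\beta$ (see \cite[Theorem 8.1.6]{BGT}). It holds with $\beta<1$ if $\PP\{\xi>k\}$ is regularly varying with index $-1-\beta$. It holds with $\beta=1$ and $s_L\sim2L/\sigma^2$ if
$$\sigma^2=\E\xi(\xi-1)=\E S^2+\E\varsigma(\varsigma-1)/m<\infty .$$
Under $(H_\beta)$ the two scales have the same order. Damage and water costs are comparable when $\Lambda$ has that order too, so the choice $\Lambda\sim s_L$ extends the normalization of \cite{A2,A3} to heavy tails.

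We answer three questions.

\smallskip
1. Does the limit problem still have a unique solution when the tails are heavy?

\smallskip
The answer depends on the water costs, and is given by Theorem \ref{main} under $(H_\beta)$ with $\Lambda\sim s_L$. The solution is unique for convex costs, whatever $\beta$ is. It is unique for all non-increasing costs if $\beta=1$. For each $\beta<1$ and any $j_1,j_2$, uniqueness fails for some non-increasing costs that take only two values.

\smallskip
2. When is the asymptotically optimal load equal to $1$?

\smallskip
A necessary condition, and a numerical answer for linear costs, are given in \cite{A2}. Theorem \ref{main} gives an explicit necessary and sufficient condition in both of the above cases of uniqueness.

\smallskip
3. Is the optimal load unique before the passage to the limit?

\smallskip
Theorem \ref{exact} shows that it is, for convex costs and all large $L$, if $w_L=O(\Lambda)$ and $\E\min(S^2,L^2)=o(\Lambda)$. Regular variation is not needed. For $\Lambda=L$, finite means suffice and the costs need not be convex (Corollary \ref{cor}). We do not obtain an explicit bound for the required capacity. In the presence of water costs, even linear ones, it can depend on the distribution of $S$ (Proposition \ref{counter}).

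\smallskip
The main new tool is Lemma \ref{key}, an inequality between the first three convolution powers of a log-concave distribution function. Several other ingredients are known. The sequence $Q_i$ below solves the recurrence of Tak\'acs \cite{T} used in \cite{A1,A2,A3}. It is the scale function of a skip-free random walk, and its exit and resolvent formulas are standard \cite{AV}. Mittag-Leffler functions appear in the heavy-traffic theory of Boxma and Cohen \cite{BC} and in Furrer's ruin formula \cite{Fu}. The non-strict form of Lemma \ref{curv} is an idea from the theory of shock models \cite{EMP}. It is related to the convexity of the loss rate of a finite buffer \cite{KMS}, which concerns the damage terms only.

The paper has three further sections. Section \ref{stat} studies the stationary probabilities and their derivatives in $\rho$. Section \ref{sol} proves the convolution inequality and solves the control problem. Section \ref{ex} treats linear costs.

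\section{Stationary probabilities and their dependence on the load}\label{stat}

After some exact formulas, we consider three ranges of the load. Limits are taken as $L\to\infty$, possibly along a subsequence, with $\rho$ and the costs depending on $L$. For quantities that depend on $\rho$, a prime denotes $\partial/\partial\rho$.

\subsection{Preliminaries}
Let $\xi_\rho$ be the number of units that arrive during a $B_1$-service, and put
\begin{gather*}
R(z)=\E z^\varsigma,\qquad R_e(z)=\frac{1-R(z)}{m(1-z)}=\sum_{k\ge0}e_kz^k,\\
A(z)=\E z^{\xi_\rho}=\E\e^{-\rho S(1-R(z))/m},\\
T(z)=\frac{1-A(z)}{1-z}=\sum_{k\ge0}t_kz^k,\qquad
V(z)=\frac1{1-T(z)}=\sum_{k\ge0}v_kz^k .
\end{gather*}
The $e_k$ form a probability distribution with $e_0=1/m$. The numbers $t_k=\PP\{\xi_\rho>k\}$ are positive, increase with $\rho$, and have sum $\rho$. We write $T_\rho$ when the load has to be shown.

Let $\langle f\rangle_i$ denote the sum of the coefficients of $z^0,\dots,z^{i-1}$ in a power series $f$; it is zero for $i\le0$. With $c_{L+1}=0$ and $d_i=c_i-c_{i+1}$, define
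\begin{gather*}
Q_i=\langle V\rangle_i,\qquad F_i=Q_i/Q_L,\qquad N=\langle R_eV\rangle_L,\qquad g=1/N,\\
\omega=\frac N{Q_L}=\sum_ke_kF_{L-k}\in[1/m,1],\qquad
D=\frac1\omega\sum_{i=1}^Ld_iF_i\in[0,mM].
\end{gather*}

\begin{lem}\label{formula}
Let $r=1-\rho_2$, $a=j_1\Lambda-c_1$ and $b=j_2\rho_2\Lambda$. The fraction of services that have distribution $B_1$ is $y=p_1N=r/(g+\rho-\rho_2)$, and
\begin{gather}
p_2=\rho_2(1-y),\qquad(\rho-1)y=r(1-y)-p_1,\label{balance}\\
J=b+r\,\frac{ag+D-b}{g+\rho-\rho_2}.\label{Jexact}
\end{gather}
\end{lem}

\begin{proof}
The system is positive recurrent because $\rho_2<1$ and the means are finite. Let $P(z)$, $\pi(z)$ and $Y(z)$ be the generating functions of the stationary level at an arbitrary time, just after a departure, and at the start of a service. Departures occur at rate $\lambda m$. Equating the rates of up- and down-crossings of each level gives $\pi=PR_e$. Hence $\pi(0)=p_1/m$ and
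$$Y=\pi-\pi(0)(1-R)=R_e\bigl(P-p_1(1-z)\bigr).$$
A departure that leaves fewer than $L$ units ends a $B_1$-service, so $z\pi\equiv YA$ modulo $z^{L+1}$. Since $A-z=(1-z)(1-T)$, it follows that
$$P\equiv p_1(1-z+zV),\qquad Y\equiv p_1zR_eV\pmod{z^{L+1}}.$$
Therefore $y=p_1N$ and $\sum c_iq_i=yD-c_1p_1$. The fractions of time spent on the two kinds of service are $\rho y$ and $p_2=\rho_2(1-y)$, and they add up to $1-p_1$. The formulas follow.
\end{proof}

Let $\varphi\in(0,1]$ be the least positive root of $z=A(z)$. It is non-increasing in $\rho$, it equals $1$ exactly when $\rho\le1$, and $T(\varphi)=\min(\rho,1)$. Put
$$\Theta=\varphi^LQ_L,\qquad G(i,k)=\frac{Q_iQ_{L-k}}{Q_L}-Q_{i-k}.$$
Consider the random walk with steps distributed as $1-\xi_\rho$. Let $\chi(i,k)$ be the probability that this walk, started at $i$, visits $k$ before leaving $\{1,\dots,L-1\}$. Set $\chi(i,k)=0$ if $i$ or $k$ is outside that set.

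\begin{lem}\label{walk}
The sequence $(Q_i)_{i\ge1}$ is log-concave, and $Q_{i-k}\le\varphi^kQ_i$ for $k\ge0$. For $1\le i\le L$ and $0\le k<L$,
\begin{equation}\label{green}
0\le G(i,k)\le\Theta\chi(i,k).
\end{equation}
There is a constant $C_0$ such that, for $L\ge2$ and $\rho\ge1/2$,
\begin{equation}\label{Theta}
\Theta\le C_0w_n,\qquad\text{where } n=\min\bigl(L,\lfloor1/(1-\varphi)\rfloor\bigr).
\end{equation}
\end{lem}

\begin{proof}
From $\sum Q_iz^i=z/(A(z)-z)$ we get $\E Q_{i+1-\xi_\rho}=Q_i$ for every integer $i\ne0$. The walk rises by at most one at each step. By optional stopping, for $1\le i\le l$ the ratio $Q_i/Q_l$ is the probability of reaching $l$ from $i$ before entering $(-\infty,0]$. By translation invariance, $Q_i/Q_{i+1}$ is non-decreasing. It is at most $\varphi$, the probability of ever rising by one.

Clearly $G(i,0)=0$. For $k\ge1$, the function $G(\cdot,k)$ vanishes at $L$ and on $(-\infty,0]$, and it is harmonic for the walk at every point of $\{1,\dots,L-1\}$ except $k$. Hence $G(i,k)=G(k,k)\chi(i,k)$. Also $0\le G(k,k)=Q_kF_{L-k}\le\varphi^kQ_k\le\Theta$. This proves \eqref{green}.

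Let $z=1-1/L$ and $x=\varphi z$, and write $T_z=\partial T/\partial z$. The sequence $\varphi^iQ_i$ is non-decreasing, and $1-T(x)\ge(\varphi-x)T_z(x)$ by convexity. Thus
$$\frac{\Theta z^L}{1-z}\le\sum_iQ_ix^i=\frac x{(1-x)(1-T(x))}\le\frac z{(1-x)(1-z)T_z(x)},$$
which gives $\Theta\le\e/((1-x)T_z(x))$. Let $l=\lfloor1/(1-x)\rfloor$. Then $1\le l\le n$, $1-x\ge1/(2l)$, and $T_z(x)\ge\e^{-1}\sum_{k\le l}kt_k$. On $\rho\ge1/2$ the last sum is least at $\rho=1/2$. The variable $\xi$ is a sum of two (dependent) copies of $\xi_{1/2}$, so at that load
\begin{equation}\label{trunc}
\E\min(\xi^2,l^2)\le4\sum_{k<l}(2k+1)t_k\le4\Bigl(3+\frac1{t_1}\Bigr)\sum_{k\le l}kt_k .
\end{equation}
This proves \eqref{Theta}.
\end{proof}

Let $X,X_1,X_2,X_3$ be independent, each with distribution $\PP\{X=k\}=v_k/Q_L$, $0\le k<L$. For $i\le L$ put
\begin{gather*}
F^{(j)}_i=\PP\{X_1+\dots+X_j<i\}=\langle V^j\rangle_i/Q_L^j,\\
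h=F^{(2)}_L,\qquad h_3=F^{(3)}_L,\qquad\Delta=h^2-h_3 .
\end{gather*}
By \eqref{green},
\begin{equation}\label{mono}
0\le\E G(i,X)/Q_L=hF_i-F_i^{(2)}\le h .
\end{equation}

\begin{lem}\label{curv}
We have $h\le2\varphi^{(L-1)/2}$ and $\Delta\ge h^4(1-h)^3/432$.
\end{lem}

\begin{proof}
The first bound follows from $h\le2\PP\{X\le(L-1)/2\}$ and Lemma \ref{walk}.

The sequence $v_k\varphi^k$ is the renewal measure of the possibly defective distribution $t_k\varphi^k$. Its mass on any $j$ consecutive integers is therefore at most its mass on $\{0,\dots,j-1\}$. Hence $\PP\{L-X\le j\}\le\varphi^{1-L}F_j\le4F_j/h^2$. So the variables $Y_l=F_{L-X_l}$ satisfy $\PP\{Y_l\le u\}\le4u/h^2$ for all $u>0$.

Now $\Delta=\E G(L-X_1,X_2)/Q_L$. The variable $G(L-X_1,X_2)/Q_L$ is non-negative, and it equals $Y_1Y_2$ on the event $\{X_1+X_2\ge L\}$, which has probability $1-h$. Thus $\Delta\ge u^2(1-h-8u/h^2)$. Take $u=h^2(1-h)/12$.
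\end{proof}

We now differentiate in $\rho$. We have $T'=U$ and $T''=-(1-z)K$, where
$$U=R_e\,\E\bigl[S\e^{-\rho S(1-R)/m}\bigr],\qquad K=R_e^2\,\E\bigl[S^2\e^{-\rho S(1-R)/m}\bigr].$$
Both series have non-negative coefficients. Moreover, $U$ is the generating function of a random variable $\eta$, which we take to be independent of the $X$'s. It increases stochastically with $\rho$, so its distributions are tight for bounded $\rho$. Further,
\begin{equation}\label{V}
V'=UV^2,\qquad V''=2U^2V^3-(1-z)KV^2 .
\end{equation}

\begin{lem}\label{first}
For $1\le i\le L$,
\begin{gather}
0\le-F_i'\le\Theta\,\E\chi(i,X+\eta)\le\Theta U(\varphi),\qquad0\le-g'\le m^2hU(\varphi),\label{F1}\\
|D'|\le m\sum_id_i|F_i'|+m^2M\sum_ke_k|F_{L-k}'| .\label{D1}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{V}, $Q_i'=Q_L\E Q_{i-X-\eta}$. Therefore $-F_i'=\E[G(i,X+\eta);X+\eta<L]$. Apply \eqref{green} and $\PP\{X+\eta<L\}=\E F_{L-\eta}\le U(\varphi)$. Similarly,
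$$0\le N'\le Q_L'=Q_L^2\,\E F_{L-X-\eta}\le Q_L^2hU(\varphi),$$
and $N\ge Q_L/m$. Inequality \eqref{D1} follows from the definition of $D$.
\end{proof}

By \eqref{Jexact}, $J'$ has the sign of
\begin{equation}\label{Xi}
\Xi=(ag'+D')(g+\rho-\rho_2)+(b-ag-D)(1+g').
\end{equation}

\subsection{The case of loads away from 1}

\begin{lem}\label{away}
If $\rho\to\rho_\infty\in[0,1)$, then $J'(\rho)<0$ for large $L$. If $\rho\to\rho_\infty\in(1,\infty]$, then $J'(\rho)>0$ for large $L$.
\end{lem}

\begin{proof}
In the first case, $(1-\rho)V$ is a probability generating function. The corresponding distributions are tight, since the $v_k$ increase with $\rho$. Hence $(1-\rho)N\to1$ and $(1-\rho)^2N'\to1$, so that $g+\rho\to1$ and $g'\to-1$. Also $D'=O(1)$ by Lemma \ref{first}, because $\Theta=Q_L\le1/(1-\rho)$. Thus $\Xi/\Lambda\to-j_1r$.

In the second case, $\varphi$ is bounded away from $1$. Then $\Theta=O(1)$, $h\to0$, and $g\le m/Q_L\le m\varphi^{L-1}\to0$. Since $x\e^{-x}\le1$, we have $\rho U(\varphi)\le1/(1-\varphi)$. Lemma \ref{first} gives $\rho g'\to0$ and $\rho D'=O(1)$. Thus $\Xi/\Lambda\to j_2\rho_2$.
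\end{proof}

\subsection{The case $\rho\to1$}
Here $\varphi\to1$ and $Q_L\to\infty$, because the coefficients of $T$ and $V$ are continuous in $\rho$ and $V(1-)=\infty$ at $\rho=1$. In particular, $g\to0$.

\begin{lem}\label{near}
If $\rho\to1$, then $\max_k\PP\{X=k\}\to0$, $\omega\to1$, and
\begin{align*}
g'&=-h+o(1),\qquad g''\ge2Q_L(\Delta-o(1)),\\
D'&=-Q_L\sum_id_i\bigl(hF_i-F^{(2)}_i\bigr)+o(Q_L),\\
D''&=2Q_L^2\sum_id_i\bigl(F_i^{(3)}-hF_i^{(2)}+\Delta F_i\bigr)+o(Q_L^2)+O\bigl(Q_L\E\min(S^2,L^2)\bigr).
\end{align*}
\end{lem}

\begin{proof}
The ratio $v_k/Q_{k+1}=1-Q_k/Q_{k+1}$ is non-increasing in $k$ and continuous in $\rho$. At $\rho=1$ it tends to zero as $k\to\infty$, since $v_k\le v_0$. Therefore
\begin{equation}\label{ratio}
Q_k/Q_{k+1}\to1\quad\text{whenever }k\to\infty\text{ and }\rho\to1 .
\end{equation}
As $\PP\{X=k\}\le v_k/Q_{k+1}$ and $Q_L\to\infty$, the largest atom of $X$ tends to zero. Consequently, adding an independent tight variable to $X_1+\dots+X_j$ changes its distribution function by $o(1)$, uniformly. By \eqref{V}, uniformly in $i\le L$,
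$$Q_i'=Q_L^2\bigl(F_i^{(2)}+o(1)\bigr),\qquad
Q_i''=2Q_L^3\bigl(F_i^{(3)}+o(1)\bigr)+O\bigl(Q_L^2\langle K\rangle_L\bigr).$$
Likewise $N\sim Q_L$ and $N'=Q_L^2(h+o(1))$. The term containing $K$ contributes to $N''$ minus the coefficient of $z^{L-1}$ in $R_eKV^2$, so $N''\le2Q_L^3h_3$. These facts give the assertions on $\omega$ and $g$. The quotient rule gives
\begin{align*}
F_i'&=Q_L\bigl(F_i^{(2)}-hF_i+o(1)\bigr),\\
F_i''&=2Q_L^2\bigl(F_i^{(3)}-hF_i^{(2)}+\Delta F_i+o(1)\bigr)+O\bigl(Q_L\langle K\rangle_L\bigr).
\end{align*}
The main terms in parentheses vanish at $i=L$, so they are $o(1)$ at $i=L-k$ for each fixed $k$. Hence $\omega'=o(Q_L)$ and $\omega''=o(Q_L^2)+O(Q_L\langle K\rangle_L)$.

Finally, a Poisson variable $\Pi_x$ with mean $x$ satisfies
$$x^2\PP\{\Pi_x<L\}=\E[\Pi_x(\Pi_x-1);\Pi_x\le L+1]\le(L+1)^2 .$$
Each batch contains at least one unit, so $\langle K\rangle_L\le\E\min(S^2,m^2(L+1)^2/\rho^2)$. The formulas for $D'$ and $D''$ follow.
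\end{proof}

\begin{lem}\label{super}
If the costs are convex, $\rho\to1$ and $L(1-\varphi)\to\infty$, then $D'=o(w_L)$.
\end{lem}

\begin{proof}
By \eqref{Theta}, it suffices to show that both sums in \eqref{D1} are $o(\Theta)$.

Fix $j$. For $k<L-j$, the exit formula gives $\chi(L-j,k)\le1-Q_{L-j-k}/Q_{L-k}$. The atoms of $X$ vanish and $\eta$ is tight, so $L-X-\eta\to\infty$ in probability. By \eqref{ratio} and \eqref{F1}, $F'_{L-j}=o(\Theta)$. Since $|F_i'|\le\Theta$ for all $i$, the second sum is $o(\Theta)$.

Fix $0<\epsilon<1/4$. We have $\chi(i,k)\le\varphi^{k-i}$ for $k\ge i$, and $\PP\{X<(1-\epsilon)L\}\le\varphi^{\epsilon L-1}$. Thus $|F_i'|\le2\Theta\varphi^{\epsilon L-1}=o(\Theta)$ for $i\le(1-2\epsilon)L$. Convexity gives $d_i\le M/i$ for $i<L$, so the sum of the $d_i$ over $(1-2\epsilon)L<i<L$ is at most $4\epsilon M$. Also $F_L'=0$. As $\epsilon$ is arbitrary, the first sum is $o(\Theta)$.
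\end{proof}

\subsection{The case $s_L(\rho-1)\to\theta$}\label{window}
Assume $(H_\beta)$. Note that $s_n=1/(1-T_1(1-1/n))$ is increasing. At $\rho=1$, the monotone density theorem \cite[\S1.7]{BGT} gives $T_z(1-1/n)\sim\beta n/s_n$. On the other hand,
$$T_z(1-1/n)=\E\sum_{k<\xi}k(1-1/n)^{k-1}\le\E\min(\xi^2,n^2),$$
and by \eqref{trunc} the reverse inequality holds up to a constant factor. So $w_L$ and $s_L$ have the same order.

For real $\theta$ and $x\ge0$ put
$$W_\theta(x)=\sum_{k\ge1}\frac{\theta^{k-1}x^{k\beta}}{\Gamma(1+k\beta)} .$$
Thus $1+\theta W_\theta(x)=E_\beta(\theta x^\beta)$, where $E_\beta$ is the Mittag-Leffler function. We say that the costs have \emph{profile} $c$ if $c$ is a non-increasing function and $c_{\lceil Lx\rceil}\to c(x)$ for almost all $x\in(0,1)$.

\begin{prop}\label{limit}
Assume $(H_\beta)$, and let $s_L(\rho-1)\to\theta\in\mathbb R$. Then $X/L$ converges weakly to the distribution function $F_\theta(x)=W_\theta(x)/W_\theta(1)$ on $[0,1]$, which is log-concave and strictly increasing. If, in addition, $\Lambda\sim s_L$ and the costs have profile $c$, then $J_L(\rho)$ converges to
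\begin{equation}\label{Jlimit}
\J(\theta)=\frac{j_1}{W_\theta(1)}+j_*\Bigl(\theta+\frac1{W_\theta(1)}\Bigr)+\int_0^1c(x)\,dF_\theta(x),
\end{equation}
and each of the three terms is non-negative.
\end{prop}

\begin{proof}
Since $T'=U$ and $\eta$ is tight,
\begin{equation}\label{shift}
T_\rho(z)-T_1(z)=(\rho-1)(1+o(1))\qquad(\rho\to1,\ z\uparrow1).
\end{equation}
Hence, for $p>0$,
\begin{equation}\label{laplace}
s_L\bigl(1-T(\e^{-p/L})\bigr)\to p^\beta-\theta .
\end{equation}
For $p^\beta>|\theta|$ we obtain $V(\e^{-p/L})/s_L\to(p^\beta-\theta)^{-1}=\int_0^\infty\e^{-px}dW_\theta(x)$. Convergence of Laplace transforms of measures on a half-line implies convergence of their distribution functions at continuity points \cite[XIII.1, Theorem 2a]{Fe}. So $Q_{\lceil Lx\rceil}/s_L\to W_\theta(x)$. The limit is non-decreasing, and log-concave by Lemma \ref{walk}. It is analytic and non-constant on $(0,\infty)$, hence strictly increasing.

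Since $\omega\to1$, we have $s_Lg\to1/W_\theta(1)$. The costs are monotone and bounded and $F_\theta$ is continuous, so $D=\omega^{-1}\E c_{X+1}\to\int c\,dF_\theta$. Now write \eqref{Jexact} as $J=y(ag+D)+b(1-y)$, where $1-y=(g+\rho-1)/(g+\rho-\rho_2)\ge0$, and pass to the limit.
\end{proof}

\section{Solution of the control problem}\label{sol}

Let $F$ be a distribution function concentrated on $[0,n]$, and let $F^{(j)}$ be its convolution powers. As in the discrete case, put $h=F^{(2)}(n)$, $h_3=F^{(3)}(n)$ and $\Delta=h^2-h_3$. The effect of the water costs on uniqueness is governed by the function
\begin{equation}\label{Phi}
\Phi=\Delta F-(h-h_3)F^{(2)}+(1-h)F^{(3)} ,
\end{equation}
which vanishes at $n$. It can take negative values, but its integrals from $0$ cannot.

\begin{lem}\label{key}
Suppose that $F$ is continuous on $[0,n]$, and positive and log-concave on $(0,n]$. An atom at $0$ is allowed. Then
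$$\int_0^k\Phi(x)\,dx\ge0\qquad\text{for all }0<k\le n .$$
\end{lem}

\begin{proof}
If $F(0)=1$, then $\Phi=0$, so assume that $F(0)<1$. Let $f_1$ and $f_2$ be the densities of $F$ and $F^{(2)}$ on $(0,n]$, and let $P_j(y)=\int_0^yuf_j(u)\,du$. Since $f_1/F$ is non-increasing, $P_1(y)>0$ for $y>0$.

\emph{Step 1.} We show that for almost all $y$
\begin{equation}\label{star}
f_2(y)P_1(y)\ge f_1(y)P_2(y).
\end{equation}
Fix $y$ at which $F$ and $F^{(2)}$ are differentiable and $f_1(y)>0$. The inequality involves only the restriction of $F$ to $[0,y]$. It is unchanged when $F$ is multiplied by a constant or the axis is rescaled. So we may assume that $F(y)=f_1(y)=1$.

By log-concavity, $\e^{y-x}F(x)$ is then non-decreasing on $[0,y]$. It is the distribution function of a variable $Y\in[0,y]$ that has no atoms except possibly at $0$. Let $Y_1,Y_2$ be independent copies of $Y$. For $x\le y$,
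$$\int_0^xF^{(2)}(u)\,du=\int_0^xF(u)F(x-u)\,du=\e^{x-2y}\,\E(x-Y_1-Y_2)^+ .$$
Put $Z=y-Y_1-Y_2$, $p=\e^{-y}\PP\{Z>0\}>0$, $\zeta=\E[Z\mid Z>0]$ and $\mu=\E Y$. Differentiating twice from the left at $y$, and dropping the density of $Y_1+Y_2$, we get
$$\int_0^yF^{(2)}(u)\,du=p\zeta,\qquad F^{(2)}(y)=p(1+\zeta),\qquad f_2(y)\ge p(2+\zeta).$$
Integration by parts and Jensen's inequality give
$$P_2(y)=p(y+y\zeta-\zeta),\qquad P_1(y)=y-1+\E\e^{Y-y}\ge y-1+\e^{\mu-y}.$$
Since $\zeta\ge(\E Z)^+=(y-2\mu)^+$, we obtain
$$f_2(y)P_1(y)-P_2(y)\ge p\Bigl[\bigl(2+(y-2\mu)^+\bigr)\e^{\mu-y}-(2-y)\Bigr].$$
For $\mu\ge y/2$, the first term in the bracket is at least $2\e^{-y/2}\ge2-y$. For $0\le\mu\le y/2$, that term is log-concave in $\mu$, so it is least at an endpoint. At $\mu=0$ it equals $(2+y)\e^{-y}$, and this is at least $2-y$ because $\tanh(y/2)\le y/2$. This proves \eqref{star}. In particular, $P_2/P_1$ is non-decreasing.

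\emph{Step 2.} Let $\psi(u)=\int_0^uF(k-x)\,dx$, where $F=0$ on the negative axis, and let $\Omega_j(y)=\int_0^y\psi f_j\,du$. The function $\psi$ is concave, so $\psi(u)/u$ is non-increasing. On $(0,y]$ this quotient is therefore a positive mixture of indicators of intervals $(0,x]$ with $x\le y$. Hence
$$\Omega_2(y)/\Omega_1(y)\le P_2(y)/P_1(y).$$
Together with \eqref{star}, this gives $f_2\Omega_1\ge f_1\Omega_2$, so $\Omega_2/\Omega_1$ is non-decreasing too. With $\gamma=\Omega_2(n)/\Omega_1(n)$, we conclude that
\begin{equation}\label{tail}
\int_y^n\psi\,(f_2-\gamma f_1)\,du=\gamma\Omega_1(y)-\Omega_2(y)\ge0,\qquad0\le y\le n .
\end{equation}

\emph{Step 3.} Let $\psi_0(u)=1-F(n-u)$. On $(0,k)$, the ratio of the derivatives of $\psi_0$ and $\psi$ is
$$\frac{f_1(n-u)}{F(n-u)}\cdot\frac{F(n-u)}{F(k-u)},$$
and both factors are non-decreasing by log-concavity. As $\psi_0(0)=\psi(0)=0$, the ratio $\psi_0/\psi$ is non-decreasing on $(0,k]$. It is also non-decreasing on $[k,n]$, where $\psi$ is constant. So $\psi_0/\psi$ is a positive mixture of indicators of intervals $(y,n]$, and \eqref{tail} gives
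\begin{equation}\label{last}
\int_0^n\psi_0f_2\,du\ge\gamma\int_0^n\psi_0f_1\,du .
\end{equation}
These two integrals equal $h-h_3$ and $1-h$. With $m_j=\int_0^kF^{(j)}(x)\,dx$, we have $\Omega_1(n)=m_1-m_2$ and $\Omega_2(n)=hm_1-m_3$. Thus \eqref{last} reads
$$(h-h_3)(m_1-m_2)\ge(1-h)(hm_1-m_3),$$
that is, $\Delta m_1-(h-h_3)m_2+(1-h)m_3\ge0$.
\end{proof}

For $\beta=1$ the inequality holds pointwise.

\begin{lem}\label{gauss}
If $F$ has density $\gamma\e^{\theta x}$ on $[0,1]$, then $\Phi\ge0$ on $[0,1]$.
\end{lem}

\begin{proof}
On $[0,1]$, the density of $F^{(j)}$ is $\gamma^jx^{j-1}\e^{\theta x}/(j-1)!=\theta F^{(j)}+\gamma F^{(j-1)}$, where $F^{(0)}=1$. Hence $\e^{-\theta x}\,d\Phi/dx$ is a quadratic polynomial with positive leading coefficient. It vanishes at $1$, because $\Phi(1)=0$ and $\Delta-(h-h_3)+(1-h)h=0$. Since $\Phi(0)=\Phi(1)=0$, its other root lies in $(0,1)$. So $\Phi$ increases from $0$ and then decreases to $0$.
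\end{proof}

We can now prove the main theorem. Let $\nu=-dc$ be the finite measure on $(0,1)$ associated with a profile $c$.

\begin{thm}\label{main}
Assume $(H_\beta)$ with $0<\beta\le1$. Let $\Lambda\sim s_L$, and let the costs have a bounded non-increasing profile $c$.

\textup{(1)} The function $\J$ in \eqref{Jlimit} attains its minimum, and $\inf_\rho J_L(\rho)\to\min\J$. Loads $\rho_L$ satisfy $J_L(\rho_L)\to\min\J$ if and only if the distance from $s_L(\rho_L-1)$ to the set of minimizers of $\J$ tends to zero.

\textup{(2)} If $c$ is convex, or if $\beta=1$, then $\J$ has exactly one stationary point $\theta^*$, and $\J''(\theta^*)>0$. The asymptotically optimal load is then $1+(\theta^*+o(1))/s_L$. The number $\theta^*$ is positive, zero or negative according as
\begin{equation}\label{criterion}
j_1+\frac1{\Gamma(1+\beta)}\int x^\beta(1-x^\beta)\,\nu(dx)-j_*\Bigl(\frac{\Gamma(1+2\beta)}{\Gamma(1+\beta)^2}-1\Bigr)
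\end{equation}
is positive, zero or negative.

\textup{(3)} If $\beta<1$, then for any $j_1,j_2>0$ there is a two-valued non-increasing profile for which $\J$ has at least two global minimizers. For costs with this profile, $J_L$ has at least two local minima for all large $L$.
\end{thm}

\begin{proof}
(1) The terms of \eqref{Jlimit} are non-negative, so $\J(\theta)\ge\min(j_1,j_*)|\theta|$. As $\J$ is continuous, it attains its minimum. If $J_L(\rho_L)$ is bounded along a subsequence, then $p_1$ and $p_2$ are $O(1/s_L)$ along it, and \eqref{balance} gives $\rho_L-1=O(1/s_L)$. The assertions follow from Proposition \ref{limit}, applied to convergent subsequences of $s_L(\rho_L-1)$.

(2) Take $F=F_\theta$ and $n=1$, and put $\kappa=W_\theta(1)$. Since $F$ is strictly increasing, $0<h<1$. Passing to the limit in Lemma \ref{curv} gives $\Delta>0$. Differentiation of the transform $(p^\beta-\theta)^{-1}$ shows that $\partial_\theta W_\theta=\kappa^2F^{(2)}$ and $\partial^2_\theta W_\theta=2\kappa^3F^{(3)}$ on $[0,1]$. Since $\int c\,dF=c(1-)+\int F\,d\nu$, the derivatives of $\J$ are
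\begin{align}
\J'&=(j_1+j_*)(1-h)-j_1-\kappa\int\bigl(hF-F^{(2)}\bigr)d\nu,\label{d1}\\
\frac{\J''}{2\kappa}&=(j_1+j_*)\Delta+\kappa\int\bigl(F^{(3)}-hF^{(2)}+\Delta F\bigr)d\nu .\label{d2}
\end{align}
At a stationary point, multiply \eqref{d2} by $1-h$ and eliminate $(j_1+j_*)(1-h)$ by \eqref{d1}. This gives
\begin{equation}\label{identity}
(1-h)\frac{\J''}{2\kappa}=j_1\Delta+\kappa\int\Phi\,d\nu .
\end{equation}
If $c$ is convex, then $\nu$ has a non-increasing density, and the integral is non-negative by Lemma \ref{key}. If $\beta=1$, it is non-negative by Lemma \ref{gauss}. Thus $\J''>0$ at every stationary point. Two such points would have a local maximum between them, so there is only one.

It follows that $\theta^*$ has the sign of $-\J'(0)$. At $\theta=0$ we have
$$F(x)=x^\beta,\quad F^{(2)}(x)=hx^{2\beta},\quad h=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)},\quad\kappa=\frac1{\Gamma(1+\beta)},$$
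so \eqref{criterion} equals $-\J'(0)/h$.

(3) For small $\epsilon>0$ and $t\in[1/2,2]$, let $c=M=j_*\epsilon^{-\beta}/t$ on $(0,1-\epsilon]$, and $c=0$ on $(1-\epsilon,1)$. (Adding a constant makes $c$ positive without changing the minimizers.) The last term of \eqref{Jlimit} is $MF_\theta(1-\epsilon)$. Put $\theta=\epsilon^{-\beta}\tau$.

We use the classical relation $E_\beta(x)\sim\beta^{-1}\exp(x^{1/\beta})$ as $x\to+\infty$ \cite[\S18.1]{Er}. For $\tau>0$ it gives $F_\theta(1-\epsilon)\to\exp(-\tau^{1/\beta})$ as $\epsilon\to0$. The function $F_\theta(1-\epsilon)$ lies in $[0,1]$. It is non-increasing in $\theta$, since $\partial_\theta F=-\kappa(hF-F^{(2)})\le0$ by \eqref{mono}. Hence it converges to $\exp(-(\tau^+)^{1/\beta})$ uniformly in $\tau\in\mathbb R$.

Next, $1/W_\theta(1)$ has derivative $-h\in(-1,0)$ and is at least $\theta^-=\max(-\theta,0)$. Therefore $0\le1/W_\theta(1)-\theta^-\le\Gamma(1+\beta)$. Altogether, uniformly in $\tau$ and $t$,
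$$\frac{\J(\epsilon^{-\beta}\tau)}M-I_t(\tau)\to0,\qquad
I_t(\tau)=\frac{tj_1}{j_*}\tau^-+t\tau^++\exp\bigl(-(\tau^+)^{1/\beta}\bigr).$$
Since $\beta<1$, we can choose $\tau_0\in(0,1)$ with $\tau_0^{1/\beta-1}<1/2$. For every $t$, the minimum of $I_t$ over $\tau\le\tau_0$ is $I_t(0)=1$, and $I_t(\tau_0)\ge I_{1/2}(\tau_0)>1$. The minimum over $\tau\ge\tau_0$ is at most $1/2+1/\e<1$ when $t=1/2$, and at least $1+\tau_0$ when $t=2$.

Fix a sufficiently small $\epsilon$. The minima of $\J/M$ over the two half-lines are continuous in $t$, and their difference changes sign. For some $t$ they are equal. Their common value is less than the value at $\tau_0$, so there is a global minimizer on each side of $\tau_0$. By Proposition \ref{limit}, $J_L(1+\theta/s_L)\to\J(\theta)$ locally uniformly. Since $\J(\pm\infty)=\infty$, the assertion on $J_L$ follows.
\end{proof}

\begin{rem}
In \cite{A2}, $\varsigma\equiv1$ and the shape of $B_1$ may vary with $L$, with bounded third moments and $\lambda^2\int x^2dB_1(x)\to\sigma^2$. Taylor's formula then gives \eqref{laplace} with $\beta=1$ and $s_L=2L/\sigma^2$. Lemma \ref{formula} holds for any $B_1$, so \eqref{Jlimit} and the proofs of (1) and (2) apply in that setting. No exponential moment is needed. Since $\Lambda=L$ there, each $j_k$ is replaced by $\sigma^2j_k/2$, and $\theta=2C/\sigma^2$. For $\theta\ge0$, formula \eqref{Jlimit} agrees with \cite{A2}. For $\theta<0$ it corrects the damage term in \cite[(2.39)]{A2}, which is unbounded as $C\to0$. The expression for $q_i$ in \cite{A2} has an extra factor $\rho$, which does not affect the limit.

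The uniqueness argument in \cite{A2} rests on the monotonicity of the water term in $C$. That term is monotone for every $\beta$, so part (3) shows that a further property, such as Lemma \ref{gauss}, is required.
\end{rem}

The next theorem concerns the exact objective function. Only finite means of $S$ and $\varsigma$ are assumed, apart from the conditions stated.

\begin{thm}\label{exact}
Suppose that
\begin{equation}\label{cond}
w_L=O(\Lambda_L),\qquad\E\min(S^2,L^2)=o(\Lambda_L),
\end{equation}
and that one of the following holds:
\begin{itemize}
\item[(a)] the costs are convex;
\item[(b)] condition $(H_1)$ holds;
\item[(c)] $w_L=o(\Lambda_L)$.
\end{itemize}
Then there is $L_0$ such that, for $L\ge L_0$, the function $J_L$ has exactly one stationary point $\rho_L^*$ in $(0,\infty)$. It decreases strictly before this point and increases strictly after it. Moreover, $J_L''(\rho_L^*)>0$ and $\rho^*_L\to1$. The number $L_0$ depends on the costs only through $M$.
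\end{thm}

The second condition in \eqref{cond} is automatic if $\E S^2<\infty$, however heavy the input is. By Theorem \ref{main}(3), applied with $\E S^2<\infty$ and heavy-tailed batches, \eqref{cond} alone is not sufficient.

\begin{proof}
By Lemma \ref{away}, $J'(1/2)<0<J'(2)$ for large $L$, and every sequence of stationary points tends to $1$. It therefore suffices to prove that $J''>0$ at all stationary points when $L$ is large. Suppose that, on the contrary, there are capacities $L\to\infty$, admissible costs and loads $\rho\to1$ with $J'(\rho)=0$ and $J''(\rho)\le0$. We pass to subsequences freely. By \eqref{Xi} and Lemma \ref{near},
\begin{equation}\label{st}
(j_1+j_*)(1-h)=j_1-D'/\Lambda+o(1).
\end{equation}

Suppose first that $L(1-\varphi)\to\infty$. Then $h\to0$ by Lemma \ref{curv}. Also $D'=o(\Lambda)$. In case (a), this is Lemma \ref{super}. In the other cases, Lemma \ref{first} and \eqref{Theta} give $D'=O(w_n)$ with $n=o(L)$. This is $o(\Lambda)$ in case (c), and also in case (b), where $w_n=O(s_n)=o(s_L)$. Now \eqref{st} gives $j_*=0$, which is false.

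Hence $L(1-\varphi)$ is bounded. By \eqref{Theta} and \eqref{cond}, so is $\kappa=Q_L/\Lambda=\varphi^{-L}\Theta/\Lambda$. By Lemma \ref{near}, equation \eqref{st} becomes
\begin{equation}\label{st2}
(j_1+j_*)(1-h)=j_1+\kappa\sum_id_i\bigl(hF_i-F_i^{(2)}\bigr)+o(1).
\end{equation}
By \eqref{mono}, the sum lies in $[0,Mh]$. So $h$ is bounded away from both $0$ and $1$, and $\liminf\Delta>0$ by Lemma \ref{curv}.

At a stationary point, \eqref{Jexact} gives
$$J''=r\,\frac{\bigl(a(\rho-\rho_2)+b-D\bigr)g''+(g+\rho-\rho_2)D''}{(g+\rho-\rho_2)^2}.$$
By Lemma \ref{near} and \eqref{cond},
$$\frac{J''}{2\Lambda Q_L}\ge(j_1+j_*)\Delta+\kappa\sum_id_i\bigl(F_i^{(3)}-hF_i^{(2)}+\Delta F_i\bigr)-o(1).$$
Define $\Phi_i$ by \eqref{Phi}, with $F_i^{(j)}$ in place of $F^{(j)}$. Using \eqref{st2} as in the derivation of \eqref{identity}, we obtain
$$(1-h)\frac{J''}{2\Lambda Q_L}\ge j_1\Delta+\kappa\sum_id_i\Phi_i-o(1).$$
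We reach a contradiction once we show that $\liminf\kappa\sum d_i\Phi_i\ge0$. This is clear if $\kappa\to0$, and in particular in case (c).

In case (a), define $\widetilde F$ on $[0,L-1]$ by $\widetilde F(i-1)=F_i$ and by linear interpolation of $\log\widetilde F$. By Lemma \ref{walk}, it satisfies the assumptions of Lemma \ref{key}. Let $\widetilde\Phi$ be the corresponding function \eqref{Phi}. If $\widetilde X$ has distribution function $\widetilde F$, then $\lceil\widetilde X\rceil$ is distributed as $X$. Hence, for $j\le3$, $i\le L$ and $i-1\le x\le i$,
$$\bigl|\widetilde F^{(j)}(x)-F^{(j)}_i\bigr|\le3\max_k\PP\{X=k\}\to0 .$$
Thus $\Phi_i=\int_{i-1}^i\widetilde\Phi\,dx+o(1)$, uniformly in $1\le i<L$, while $\Phi_L=0$. Since $d_1\ge\dots\ge d_{L-1}\ge0$, summation by parts and Lemma \ref{key} give $\sum_{i<L}d_i\int_{i-1}^i\widetilde\Phi\,dx\ge0$. As $\sum d_i\le M$, this settles case (a).

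In case (b), we may assume that $\kappa$ is bounded away from zero, so that $s_L=O(Q_L)$. If $\rho\le1$, then $1-\rho\le1/Q_L=O(1/s_L)$. If $\rho>1$, then $T_\rho(\varphi)=1$, and \eqref{shift} gives $\rho-1\sim1-T_1(\varphi)$. This is $O(1/s_L)$, because $1-\varphi=O(1/L)$. So $s_L(\rho-1)\to\theta\in\mathbb R$ along a subsequence. By Proposition \ref{limit}, $\Phi_i-\Phi(i/L)\to0$ uniformly, where $\Phi$ corresponds to $F_\theta$ with $\beta=1$. Lemma \ref{gauss} completes the proof.
\end{proof}

\begin{cor}\label{cor}
Let $\Lambda=L$, and let $S$ and $\varsigma$ have any fixed distributions with finite means. For all large $L$ and all non-increasing costs in $[0,M]$, the optimal load exists and is unique.
\end{cor}

\begin{proof}
We have $w_L\le L/\PP\{\xi\ge1\}$, and $\E\min(S^2,L^2)=o(L)$ by dominated convergence. If $\E\xi^2<\infty$, case (b) applies. Otherwise $w_L=o(L)$, and case (c) applies.
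\end{proof}

\section{Examples with linear costs}\label{ex}

Let the costs decrease linearly from $c_1=\overline c$ to $c_L=\underline c$, where $\overline c>\underline c\ge0$ are fixed. They are convex. Under $(H_\beta)$ with $\Lambda\sim s_L$, the limit problem therefore has a unique solution. By \eqref{criterion}, this solution is $\rho=1$ if and only if
$$j_1+\frac{\beta(\overline c-\underline c)}{(1+2\beta)\Gamma(2+\beta)}
=\frac{j_2\rho_2}{1-\rho_2}\Bigl(\frac{\Gamma(1+2\beta)}{\Gamma(1+\beta)^2}-1\Bigr).$$
For $\sigma^2<\infty$, in the normalization $\Lambda=L$, the condition becomes
$$\frac{j_2\rho_2}{1-\rho_2}=j_1+\frac{\overline c-\underline c}{3\sigma^2}.$$
The numerical example in \cite[Section 4]{A2} has $j_1=\sigma^2=\overline c-\underline c=1$ and $\rho_2=1/2$, and finds $j_2\approx1.34$. The exact value is $4/3$.

Our last example shows that $L_0$ cannot be chosen independently of the distribution of $S$.

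\begin{prop}\label{counter}
Let $\varsigma\equiv1$, $\Lambda=L$ and $j_2\rho_2>j_1$, and let the costs be linear as above. For every sufficiently large $L$, there is a three-point distribution of $S$ for which $J_L$ has at least two global minimizers.
\end{prop}

\begin{proof}
Put $J_1=j_1L<b$ and $u_i=q_i/p_1$. Here $N=Q_L=1+\sum_{i=1}^Lu_i$, and Lemma \ref{formula} gives
\begin{equation}\label{ex1}
J-J_1=\frac{(b-J_1)\bigl(1+(\rho-1)Q_L\bigr)-r\sum_{i=1}^L(J_1-c_i)u_i}{1+(\rho-\rho_2)Q_L}.
\end{equation}
Let $S_0$ take the values $\epsilon^2$, $1$, $4$ with probabilities $1-\epsilon$, $\epsilon p$, $\epsilon(1-p)$. Put $S=S_0/\E S_0$, and use $x=\rho/\E S_0$ as the control. Let $Z$ be distributed as the Poisson variable $\Pi_x$ with probability $p$, and as $\Pi_{4x}$ otherwise. For fixed $L$ and $\epsilon\to0$,
$$\rho=\epsilon\E Z+O(\epsilon^2),\qquad u_i=\epsilon\PP\{Z\ge i\}+O(\epsilon^2).$$
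Therefore
\begin{equation}\label{ex2}
\frac{J-J_1}\epsilon\to p\Psi(x)+(1-p)\Psi(4x),\qquad\Psi(x)=\E\sum_{i=1}^{\Pi_x}\gamma_i,
\end{equation}
where $\gamma_i=c_i-J_1$ for $i\le L$ and $\gamma_i=(b-J_1)/r$ for $i>L$. Expression \eqref{ex1} is smooth in $(\epsilon,p,x)$. So \eqref{ex2} holds together with two derivatives in $x$, uniformly for $p\in[0,1]$ and bounded $x\ge0$.

We have $\Psi'(x)=\E\gamma_{\Pi_x+1}$ and $\Psi''(x)=\E(\gamma_{\Pi_x+2}-\gamma_{\Pi_x+1})$. The exponential bounds for Poisson tails give, as $L\to\infty$,
\begin{align*}
\Psi'(L/2)&\sim-j_1L,&\Psi'(2L)&\sim(j_2\rho_2-j_1)L/r,\\
\Psi''(L/2)&\sim-(\overline c-\underline c)/L,&\Psi''(2L)&=o(1/L).
\end{align*}
If the limit in \eqref{ex2} is stationary at $x=L/2$, then $p$ is bounded away from zero, and the second derivative there is negative for large $L$. Fix such an $L$, with $J_1>\overline c$. By compactness, for small $\epsilon$ there is no $p\in[0,1]$ for which $x=L/2$ is a local minimum of $J$.

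The limit in \eqref{ex2} vanishes at $0$ and has negative slope there, so $\inf J<J_1$ for small $\epsilon$. By \eqref{ex1}, the inequality $J\le J_1$ implies $\rho\le C_1(1-1/Q_L)$, with $C_1$ independent of $\epsilon$ and $p$. From $V=1+TV$ we get
$$1-1/Q_L\le\langle T\rangle_L=\E\min(\xi_\rho,L)\le\epsilon L+\epsilon^2x .$$
Since $\rho\ge\epsilon x$, for small $\epsilon$ the global minimum is attained, and only in $0<x\le2C_1L$.

The function $\e^xx^{-L}\Psi'(x)$ is increasing. Hence $\Psi$ has a unique minimizer, which lies in $(L/2,2L)$. For small $\epsilon$, the global minimizers of $J$ thus lie to the right of $L/2$ when $p=1$, and to the left of it when $p=0$. Consider the set of $p$ for which some global minimizer is at most $L/2$, and the set for which some global minimizer is at least $L/2$. Both are closed and non-empty, and they cover $[0,1]$. They have a common point, and for this $p$ there is a global minimizer on each side of $L/2$.
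\end{proof}

\end{document}
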